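# SPARQL Negation over Fixed Operands

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when the laws of negation in SPARQL can be verified by inspecting finitely many cases. We fix a list of operands, each standing for an arbitrary finite set of mappings on a fixed nonempty set of variables. We consider all patterns built from them with AND, UNION, OPT, DIFF, MINUS and NOT-EXISTS, without filters, projection or renaming. Under both set and bag semantics, finitely many test instances settle every equivalence if and only if the operands are hierarchical. Equivalence is decidable if and only if the operands avoid one configuration of three variables, which we call a fork. For triple patterns with distinct constant predicates we separate four cases, in which equivalence is polynomial, coNEXPTIME-complete, decidable but not elementary, or undecidable. Three fixed triple patterns suffice for the last case. Finally, for patterns built with AND, UNION and NOT-EXISTS only, finitely many test instances always suffice, but they cannot be computed from the operands.

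## 1 Introduction

An identity between unions, intersections and differences of sets can be checked with a Venn diagram. One would like a similar method for the difference operators of SPARQL. Angles and Gutierrez [1] examine twelve axioms of set difference for DIFF and MINUS through a list of cases, organized by the way in which the operands share variables.

Such a list must be chosen with care. Take $A=(?x,p,c)$, $B=(?y,q,c)$ and $C=(?y,r,c)$. On the graph $\{(a,p,c),(b,q,c),(b',r,c)\}$, the pattern $A$ DIFF ($B$ AND $C$) has a solution, while ($A$ DIFF $B$) UNION ($A$ DIFF $C$) has none. The failures of this law recorded for DIFF in [1] concern only duplicates. So we ask: *for which ways of sharing variables does a finite list of cases settle all laws, and for which does any algorithm settle them?*

We answer both questions for patterns without filters, projection or renaming. Two variables *cross* if some operand contains both and each also occurs in an operand without the other. A finite list of cases exists exactly when no variables cross. An algorithm exists exactly when there is no *fork*, that is, no variable crossing two variables each of which occurs without the other. For triple patterns with distinct constant predicates, the classification is finer.

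| Crossing pairs | Example | Equivalence |
|---|---|---|
| none | a star of triple patterns | polynomial time |
| one | a path of three | coNEXPTIME-complete |
| several, pairwise disjoint | two disjoint paths of three | decidable, not elementary |
| two sharing a variable | a path of four, or a triangle | undecidable |

The lower bounds need only AND together with DIFF, or AND together with MINUS. The operator NOT-EXISTS behaves differently: together with AND and UNION, it admits a finite list of cases for every choice of operands.

Particular laws of the SPARQL algebra are proved in [14,15], and the expressive power of its negation operators is studied in [1,2,12]. The closest work on decidability is by Zhang, Van den Bussche and Picalausa [18], who classify satisfiability by the filter conditions allowed. Their reduction, based on [17], renames variables at every composition, so it uses unboundedly many triple patterns. Relational algebra without renaming is related to diagonal-free cylindric algebras [11], whose equational theory is undecidable in dimension three [13]. There, all projections and arbitrarily many generators are available. The absence of crossing is the *hierarchical* property known from probabilistic databases [4]. We are not aware of an earlier classification of either question by the operands.

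*Organization of the paper.* Section 2 defines patterns over fixed operands, and Section 3 describes the types of variable sharing. Section 4 proves the upper bounds. Section 5 proves the lower bounds and states the classification. Section 6 treats NOT-EXISTS, and Section 7 concludes.

## 2 Graph patterns over a schema

*Mappings.* A mapping is a partial function from variables to RDF terms. Two mappings are *compatible*, written $\mu\sim\nu$, if they agree wherever both are defined.

*Schemas and instances.* A *schema* $\Sigma$ is a finite nonempty set of *operands*, where each operand $A$ has a finite nonempty set $\mathrm{var}(A)$ of variables. An *instance* $I$ assigns to each $A$ a finite set $I(A)$ of mappings with domain $\mathrm{var}(A)$. From now on we omit the question marks of variables.

A *triple schema* consists of triple patterns whose predicates are pairwise distinct IRIs and whose subjects are not literals. Every finite RDF graph defines an instance of it, and every instance arises in this way up to an injective renaming of values. For triple schemas, our results are therefore about ordinary equivalence on finite RDF graphs.

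*Syntax and semantics.* A *pattern over $\Sigma$* is built from the operands, each used any number of times, with AND, UNION, OPT, DIFF, MINUS and NOT-EXISTS. We use the semantics of [1], and record in a mapping $\eta$ the substitution made by the enclosing NOT-EXISTS operators. The multiset $[\![P]\!]^\eta$ is defined as follows.

- $[\![A]\!]^\eta$ contains one copy of $\nu|_{\mathrm{var}(A)\setminus\mathrm{dom}(\eta)}$ for each $\nu\in I(A)$ with $\nu\sim\eta$.
- $P$ AND $Q$ returns $\mu\cup\nu$ for each compatible pair of copies $\mu\in[\![P]\!]^\eta$ and $\nu\in[\![Q]\!]^\eta$. UNION adds cardinalities.
- $P$ DIFF $Q$ keeps the copies of those $\mu\in[\![P]\!]^\eta$ that are compatible with no $\nu\in[\![Q]\!]^\eta$. MINUS does the same, but ignores each $\nu$ whose domain is disjoint from that of $\mu$.
- $P$ NOT-EXISTS $Q$ keeps the copies of those $\mu\in[\![P]\!]^\eta$ with $[\![Q]\!]^{\eta\cup\mu}=\emptyset$.
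- $P$ OPT $Q$ has the value of ($P$ AND $Q$) UNION ($P$ DIFF $Q$).

The *answer* of $P$ on $I$ is its value for the empty $\eta$, and the members of the answer are its *solutions*. A pattern is *satisfiable* if it has a solution on some instance.

*Equivalence.* Two patterns *agree* on $I$ if their answers are equal as multisets (bag semantics) or as sets (set semantics). They are *equivalent* if they agree on all instances. Unless we say otherwise, every statement holds for both semantics. In complexity statements, $\Sigma$ is fixed and the two patterns are the input.

**Definition 1 (Test family).** A *test family* for a class of patterns over $\Sigma$ is a finite set of instances such that any two patterns of the class that agree on all of them are equivalent. The default class is that of all patterns.

## 3 Types of variable sharing

Write $x\le y$ if every operand containing $x$ contains $y$. Variables that occur in exactly the same operands are always bound, compared and substituted together. Coding their values as tuples, we merge them into one variable. Thus we assume that $\le$ is a partial order.

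An *upset* is a set of variables closed upwards under $\le$. The sets $\mathrm{var}(A)$ and ${\uparrow}x=\{y:x\le y\}$ are upsets. A *face* is an upset contained in some $\mathrm{var}(A)$.

**Definition 2 (Crossing and forks).** Two variables *cross* if they are incomparable and occur in a common operand. A schema is *hierarchical* if no variables cross. A *fork* consists of two incomparable variables $x,z$ and a variable $y$ that crosses both.

A *witness* for a crossing pair $x,y$ is a triple $(A,R,B)$ of operands such that $A$ contains $x$ but not $y$, $R$ contains both, and $B$ contains $y$ but not $x$. In particular, every schema with at most two operands is hierarchical.

**Lemma 1.** If there is no fork, then for each $x$ the faces having $x$ as a minimal element form a chain under inclusion.

*Proof.* Suppose that $F,F'$ are such faces, with $y\in F\setminus F'$ and $z\in F'\setminus F$. The variable $y$ is not below $x$, by minimality. It is not above $x$, since $F'$ is an upset. So $y$ crosses $x$, and likewise $z$ does. Moreover, $y\le z$ would give $z\in F$, and $z\le y$ would give $y\in F'$. Hence there is a fork. ∎

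**Lemma 2.** In a triple schema, crossing variables are maximal, and there is a fork if and only if two different crossing pairs share a variable. If there is no fork, witnesses for different crossing pairs have no variable in common.

*Proof.* If $x$ crosses $y$, some operand has exactly the variables $x,y$. It contains ${\uparrow}x$, so $x$ is maximal. Distinct maximal variables are incomparable, which gives the second claim.

Assume that there is no fork, and take operands $K,K'$ from witnesses for two different pairs. Then $K$ contains a variable $u$ of the first pair, and $K'$ contains a variable $u'$ of the second. No operand contains both $u$ and $u'$, since they would cross and produce a fork. So a common variable $v$ of $K$ and $K'$ differs from both. It occurs without $u$, and $u$ is maximal, so $v$ crosses $u$. Likewise $v$ crosses $u'$, which gives a fork. ∎

## 4 Decidable schemas

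### 4.1 Layered formulas

We use first-order logic without equality, in which each variable $x$ has its own nonempty domain $D_x$. Each predicate has a fixed face as its set of arguments, and always occurs with these arguments. An instance is a structure for the predicates $A\in\Sigma$, once we choose domains containing its values. We allow the constants true and false, treat $\forall$ as an abbreviation, and delete vacuous quantifiers.

**Definition 3 (Layered formula).** A formula is *layered* if the free variables of each of its subformulas form an upset.

Thus $\exists x\,\psi$ may be formed only when $x$ is minimal among the free variables of $\psi$. In a block of quantifiers we put smaller variables further inside. With this convention, $\exists(W\setminus U)\,\psi$ is layered whenever $U$ is an upset and $\psi$ is layered with free variables in $W$.

Let $C\subseteq U$ be upsets and let $\alpha$ assign values to all variables. Define $m_P^{C,U}(\alpha)$ as the cardinality of $\alpha|_{U\setminus C}$ in $[\![P]\!]^{\alpha|_C}$. By induction, each member of this multiset has domain $W\setminus C$ for some upset $W\supseteq C$.

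We compute these cardinalities together with layered formulas $\varphi_P^{C,U}$, with free variables in $U$, that express $m_P^{C,U}>0$. Below, $[\psi]\in\{0,1\}$ is the truth value of $\psi$, and $U_1,U_2,W$ range over the upsets containing $C$. The semantics gives

$$
\begin{aligned}
m_A^{C,U}&=[A]\ \text{ if }U=C\cup\mathrm{var}(A),\text{ and }0\text{ otherwise},\\
m_{P\,\mathrm{UNION}\,Q}^{C,U}&=m_P^{C,U}+m_Q^{C,U},\\
m_{P\,\mathrm{AND}\,Q}^{C,U}&=\sum_{U_1\cup U_2=U}m_P^{C,U_1}\,m_Q^{C,U_2},\\
m_{P\,\mathrm{DIFF}\,Q}^{C,U}&=m_P^{C,U}\cdot\Big[\neg\bigvee_{W}\exists(W\setminus U)\,\varphi_Q^{C,W}\Big],\\
m_{P\,\text{NOT-EXISTS}\,Q}^{C,U}&=m_P^{C,U}\cdot[\neg\varepsilon_Q^U],
\quad\text{where }\ \varepsilon_Q^U=\bigvee_{W\supseteq U}\exists(W\setminus U)\,\varphi_Q^{U,W}.
\end{aligned}
\tag{1}
$$

For MINUS, restrict the disjunction of DIFF to those $W$ with $W\cap U\neq C$. For OPT, add the expressions for AND and DIFF. The formula $\varphi_P^{C,U}$ is obtained by reading sums as disjunctions and products as conjunctions.

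**Lemma 3.** Inequivalence reduces in nondeterministic polynomial time to finite satisfiability of layered sentences, represented with shared subformulas.

*Proof.* The number of upsets is constant. Hence (1) computes $m_P^{\emptyset,U}$ and $m_Q^{\emptyset,U}$ from the truth values of layered formulas of total shared size $O(|P|+|Q|)$. All numbers involved have linearly many bits.

Guess $U$ and these truth values. Check that the two cardinalities differ or, under set semantics, that exactly one is zero. Output the existential closure of the conjunction asserting the guessed values. Some output has a finite model exactly when $P$ and $Q$ are inequivalent. ∎

### 4.2 Hierarchical schemas

**Lemma 4.** A hierarchical schema has a test family, and equivalence over it is decidable in polynomial time.

*Proof.* Variables of a common operand are comparable. So each ${\uparrow}x$ is a chain, and each $\mathrm{var}(A)$ has the form ${\uparrow}x$. The variables form a forest with the maximal ones on top. Add a root $\rho$ above them, and put ${\uparrow}\rho=\emptyset$.

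Let every $D_x$ be the set of all RDF terms. Given $I$ and $\alpha$, define the *type* $\mathrm{tp}_x(\alpha)$ from the leaves up to the root. It lists

- the truth values of the atoms $A$ with $\mathrm{var}(A)={\uparrow}x$, and
- for each child $y$ of $x$, the set $\{\mathrm{tp}_y(\alpha[y\mapsto d]):d\in D_y\}$.

There are finitely many possible types, and $\mathrm{tp}_x(\alpha)$ depends only on $I$ and $\alpha|_{\uparrow x}$.

We claim that the truth of a layered formula is determined by the types of $\rho$ and of its free variables. This is clear for atoms and connectives. In $\exists x\,\psi$, the variable $x$ is above no other free variable of $\psi$, so changing its value leaves their types unchanged. The types that $x$ can take are listed in the type of its parent, which is $\rho$ or is free in $\exists x\,\psi$. This proves the claim.

Choose one pair $(I,\alpha)$ for each tuple of types that occurs. By (1), this tuple determines $m_P^{\emptyset,U}(\alpha)$ for all $P$ and $U$. Thus the chosen instances form a test family. On these fixed instances, with finite domains, (1) can be evaluated in polynomial time. ∎

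### 4.3 Schemas without forks

Assume that $\Sigma$ has no fork. Let $\mathcal F$ be a nonempty family of faces, closed under taking smaller faces. An *$\mathcal F$-formula* is a layered formula, possibly with new predicates, whose predicates all have their argument sets in $\mathcal F$. It is *local* if the set of free variables of each subformula belongs to $\mathcal F$. We first move quantifiers inwards, as is done for the separated fragment [16].

**Lemma 5.** Every $\mathcal F$-sentence can be effectively transformed into an equivalent local one.

*Proof.* We show by induction that each $\mathcal F$-formula is equivalent to a Boolean combination of local formulas with no additional free variables. For a sentence, such a combination is itself local.

Only $\exists x\,\psi$ needs an argument. Put the combination for $\psi$ in disjunctive normal form, distribute $\exists x$, and move the conjuncts in which $x$ is not free outside the quantifier. In each disjunct, the free variables of the remaining conjuncts form members of $\mathcal F$ in which $x$ is minimal. By Lemma 1 these sets form a chain. Its largest member $F$ and the face $F\setminus\{x\}$ belong to $\mathcal F$, so the quantified conjunction is local. ∎

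We now remove faces one at a time. The normal form and the cyclic choice of witnesses are adapted from two-variable logic [8].

**Lemma 6.** If $\Sigma$ has no fork, equivalence over $\Sigma$ is decidable.

*Proof.* By Lemma 3 it suffices to decide finite satisfiability of $\mathcal F$-sentences. We use induction on $|\mathcal F|$. For $\mathcal F=\{\emptyset\}$ the problem is propositional. Otherwise, let $W$ be maximal in $\mathcal F$.

Make the sentence local. Working from the inside out, replace each subformula $\exists x\,\psi$ by a new predicate $N$ on $F\setminus\{x\}$, where $F$ is the set of free variables of $\psi$. Add the conjuncts $\forall F\,(\psi\to N)$ and $\forall(F\setminus\{x\})\,\exists x\,(N\to\psi)$. This preserves finite satisfiability.

By maximality, the predicates $\bar p$ with argument set $W$ occur only in conjuncts with $F=W$. Write these conjuncts as

$$
\forall W\,\gamma\ \wedge\ \bigwedge_{i\in\mathbb Z_k}\forall(W\setminus\{x_i\})\,\exists x_i\,\delta_i ,
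\tag{2}
$$

where $\gamma$ and the $\delta_i$ are quantifier-free and each $x_i$ is minimal in $W$. Adding a trivial conjunct, we may assume $k\ge1$. For quantifier-free $\theta$, let $\widehat\theta$ be the disjunction of all results of substituting truth values for $\bar p$ in $\theta$. Replace (2) by

$$
\forall W\,\widehat\gamma\ \wedge\ \bigwedge_{i\in\mathbb Z_k}\forall(W\setminus\{x_i\})\,\exists x_i\,\widehat{\gamma\wedge\delta_i}.
\tag{3}
$$

The result is an $(\mathcal F\setminus\{W\})$-sentence implied by the previous sentence. It remains to turn a finite model of the new sentence into one of the previous sentence.

For each minimal $x\in W$, replace $D_x$ by $D_x\times\mathbb Z_k$, and let all predicates ignore the second components. As there is no equality, this preserves the truth of all formulas. Given a tuple on $W$, let $i\in\mathbb Z_k$ be the sum of its second components. Define $\bar p$ on this tuple so that $\gamma\wedge\delta_i$ holds if that is possible, and so that $\gamma$ holds otherwise. The first conjunct of (3) allows this.

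Then $\forall W\,\gamma$ holds. Given $i$ and a tuple on $W\setminus\{x_i\}$, take a value of $x_i$ provided by (3), and adjust its second component to make the sum equal to $i$. The resulting tuple satisfies $\delta_i$. So (2) holds, and the other conjuncts are unaffected. ∎

### 4.4 A single crossing pair

**Lemma 7.** Over a triple schema with exactly one crossing pair, equivalence is in coNEXPTIME.

*Proof.* Let $x,y$ be the pair. Both are maximal by Lemma 2. We eliminate the other variables, in increasing order, from the sentence given by Lemma 3.

Let $z$ be the next one. It crosses nothing and no remaining variable is below it, so every predicate involving $z$ has argument set ${\uparrow}z$. For each truth assignment $\tau$ to these predicates, take a new predicate $E_\tau$ on ${\uparrow}z\setminus\{z\}$. Its intended meaning is that some value of $z$ realizes $\tau$.

Define $\psi^\tau$ recursively. Atoms involving $z$ are replaced by their values under $\tau$, and other atoms are kept. The operation commutes with connectives and with quantifiers over other variables, and
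$$(\exists z\,\theta)^\tau=\bigvee_\sigma(E_\sigma\wedge\theta^\sigma).$$
The result is layered, and it does not depend on $\tau$ if $z$ is not free in $\psi$.

Under the intended meaning, $\psi$ and $\psi^\tau$ agree at every assignment that realizes $\tau$. In the induction, the only point to check is a quantifier over $v\ne z$ with $z$ free in its scope. There $v\notin{\uparrow}z$, because the formula is layered, so changing $v$ does not change the truth assignment realized.

Add the universal closure of $\bigvee_\tau E_\tau$ as a conjunct. Every structure satisfying it can be given the intended meaning. Indeed, let $D_z$ have one element for each truth assignment, and for each tuple on ${\uparrow}z\setminus\{z\}$ map $D_z$ onto the set of those $\tau$ for which $E_\tau$ holds. Hence the step preserves finite satisfiability.

Each step multiplies the shared size by a constant depending only on $\Sigma$. We end with a sentence of linear size in the variables $x,y$. Guess the nullary predicates, express the two domains by unary predicates, and name the shared subformulas by new predicates. This gives an ordinary two-variable sentence of polynomial size. Finite satisfiability of such sentences is in NEXPTIME [8]. ∎

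## 5 Hard schemas

In this section we use only AND, written $\bowtie$, and DIFF, written $\setminus$. Such a pattern $P$ has no duplicate solutions, and all its solutions have the same nonempty domain $d(P)$. Therefore
$$P\ltimes Q:=P\setminus(P\setminus Q)$$
returns the solutions of $P$ that are compatible with some solution of $Q$. Moreover, $P\setminus Q$ is equivalent to $P$ MINUS $(P\bowtie Q)$, so every construction can use MINUS in place of DIFF. A pattern is unsatisfiable exactly when it is equivalent to $A\setminus A$, so it suffices to prove lower bounds for satisfiability.

Given some *distinguished* variables, an instance is *padded* if all other variables take one fixed value. On padded instances, $\bowtie$ and $\setminus$ behave as if only the distinguished variables were present.

### 5.1 Crossing pairs

A *$k$-graph sentence* is an equality-free sentence about $k$ bipartite graphs with nonempty sides. Its only variables are $x_j,y_j$ for $j\le k$, which range over the two sides of the $j$-th graph. It may use the edge predicates $R_j(x_j,y_j)$ and any number of unary predicates, called *colours*.

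**Lemma 8.** Let $k\in\{1,2\}$, and suppose that $\Sigma$ has crossing pairs $x_j,y_j$ with witnesses $(A_j,R_j,B_j)$, for $j\le k$, such that different witnesses share no variable. From a $k$-graph sentence one can compute in polynomial time a pattern that is satisfiable if and only if the sentence has a finite model. The pattern uses only AND and DIFF, or only AND and MINUS.

*Proof.* First suppose that each side has just one colour $M$. Let $G$ be the join of all $A_j$ and $B_j$, and let $G_{-K}$ be this join with the operand $K$ left out. Define

$$
\begin{aligned}
R_j(x_j,y_j)^*&=G\ltimes R_j, & M(x_j)^*&=G\ltimes(A_j\ltimes(R_j\setminus B_j)),\\
(\neg\psi)^*&=G\setminus\psi^*, & (\psi\wedge\theta)^*&=\psi^*\bowtie\theta^*,\\
(\exists x_j\,\psi)^*&=G\ltimes(G_{-A_j}\ltimes\psi^*).
\end{aligned}
$$

The clauses for $y_j$ exchange $A_j$ and $B_j$. Every left argument of DIFF has bounded size, so the translation is linear, also after passing to MINUS.

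In an arbitrary instance, take a solution of $G$ and fix its values on the sets $\mathrm{var}(A_j)\cap\mathrm{var}(B_j)$. The solutions of $G$ with these values form a product of $2k$ nonempty sets, one for each operand of $G$. Regard these sets as the sides of $k$ graphs. The translation of each atom depends only on the corresponding factors, and so defines the edges or a colour. The translation of a quantifier keeps the fixed values and varies just its own factor. By induction, $\psi^*$ selects from the product exactly the assignments satisfying $\psi$. Thus a solution of the translated sentence yields a finite model.

Conversely, a finite model is obtained in this way from a padded instance with the $x_j,y_j$ distinguished. Let $A_j,B_j$ hold the sides. Let $R_j$ hold the edges, together with $(a,\star)$ and $(\star,b)$ for all vertices $a,b$ of colour $M$, where $\star$ is a new value.

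Now we reduce $c$ colours to one, in each graph separately. The device is Tarski's way of defining infinitely many sets from an order with two variables [10]. Give colour $M$ to the original vertices. Add vertices $a_1,\dots,a_c$ on the $x$-side and $b_1,\dots,b_c$ on the $y$-side, with an edge $(a_l,b_h)$ exactly when $h<l$. Join $b_i$ to the original $x$-vertices of colour $i$, and $a_i$ to the original $y$-vertices of colour $i$. Put

$$
\alpha_0=\neg M(x),\quad \beta_0=\neg M(y),\quad
\alpha_i=\alpha_0\wedge\exists y\,(R\wedge\beta_{i-1}),\quad
\beta_i=\beta_0\wedge\exists x\,(\neg R\wedge\alpha_i).
$$

These formulas have size $O(i)$. By induction, $\alpha_i$ defines $\{a_l:l>i\}$ and $\beta_i$ defines $\{b_h:h>i\}$. So colour $i$ on the $x$-side is defined by $\exists y\,(R\wedge\beta_{i-1}\wedge\neg\beta_i)$, and symmetrically on the $y$-side.

Substitute these definitions in the sentence, relativize its original quantifiers to $M$, and require $M$ to be nonempty on each side. The construction above extends every finite model to a model of the new sentence. In any model of the new sentence, the vertices in $M$ with the defined colours form a model of the old one. ∎

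**Lemma 9.** If $\Sigma$ is not hierarchical, there are infinitely many patterns over it up to set equivalence, and there is no test family.

*Proof.* The patterns $\beta_i^*$ of the previous proof are pairwise inequivalent, as large values of $c$ show. They have no duplicate solutions, so they have only finitely many possible answers on any given instance. Hence, for every finite set of instances, two of them agree on all its members. ∎

We use the following tiling problem: given Wang tiles, one of them distinguished, and $n$ in unary, can an $L\times L$ square be tiled with the distinguished tile at $(0,0)$? Let $t_0=1$ and $t_{i+1}=2^{t_i}$. By the standard simulation of Turing machines [3], the problem is NEXPTIME-hard for $L=2^n$ and not elementary for $L=t_n$. The binary coordinates below follow [6]. The nested coding of numbers follows [5], and the comparison across two graphs is in the spirit of [7].

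**Lemma 10.** If $\Sigma$ has a crossing pair, equivalence is coNEXPTIME-hard. If it has two witnesses with no common variable, equivalence is not elementary.

*Proof.* We describe *left cells* and *right cells*, each with a position in $\mathbb Z_L^2$. Suppose that, for each coordinate, we can express that it is zero, that it is equal for a left and a right cell, and that it is greater by one modulo $L$ for the right cell. Using colours for tiles, we can then state the following.

1. Each cell has exactly one tile, and some left cell at $(0,0)$ has the distinguished tile.
2. For each left cell at $(i,j)$ there are right cells at $(i,j)$, $(i+1,j)$ and $(i,j+1)$. For each right cell there is a left cell at the same position.
3. If a left cell at $(i,j)$ has tile $t$, then all right cells at $(i,j)$ have tile $t$. Those at $(i+1,j)$ fit to the right of $t$ unless $i+1=0$, and those at $(i,j+1)$ fit above $t$ unless $j+1=0$.

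In a model, every position is occupied on both sides and receives a unique tile, so the square is tiled. Conversely, a tiling gives a finite model.

For $L=2^n$, let the left and right cells be the two sides of one graph, and write positions in binary with $2n$ colours. The comparisons have polynomial size. Lemma 8 gives the first claim.

For $L=t_n$, use a left graph and a right graph. Colours mark levels $0,\dots,n$, with even levels on the $x$-side and odd levels on the $y$-side. A vertex of level $0$ has value $0$. The value of a vertex of level $i+1$ is the number below $t_{i+1}$ whose bit $b$ is set exactly when the vertex has a neighbour of level $i$ and value $b$. Level $i$ is *full* if all values below $t_i$ occur on it in both graphs.

Let $l_i,r_i$ denote the variables for level $i$ in the two graphs, with quantifiers relativized to that level. Note that $l_i$ and $l_{i+2}$ are the same variable. We define formulas $\mathrm{eq}_i$, $\mathrm{lt}_i$ and $\mathrm{succ}_i$, saying that the value of $r_i$ is equal to, greater than, or the successor modulo $t_i$ of the value of $l_i$. They will be correct whenever all lower levels are full. For $i=0$ they are true, false and true.

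Write $l=l_{i+1}$ and $r=r_{i+1}$. If the levels up to $i$ are full, the following formulas say that the value of the first vertex is the index of a set bit of the second:

$$
\begin{aligned}
r_i\in l&:\ \exists l_i\,(\mathrm{edge}(l_i,l)\wedge\mathrm{eq}_i), &\qquad l_i\in l&:\ \exists r_i\,(\mathrm{eq}_i\wedge r_i\in l),\\
l_i\in r&:\ \exists r_i\,(\mathrm{edge}(r_i,r)\wedge\mathrm{eq}_i), & r_i\in r&:\ \exists l_i\,(\mathrm{eq}_i\wedge l_i\in r).
\end{aligned}
$$

The usual rules for binary numbers then give

$$
\begin{aligned}
\mathrm{eq}_{i+1}&:\ \forall l_i\,(l_i\in l\leftrightarrow l_i\in r),\\
\mathrm{lt}_{i+1}&:\ \exists l_i\,\big(l_i\notin l\wedge l_i\in r\wedge\forall r_i\,(\mathrm{lt}_i\to(r_i\in l\leftrightarrow r_i\in r))\big),\\
\mathrm{succ}_{i+1}&:\ \forall r_i\,\big((r_i\in l\leftrightarrow r_i\notin r)\leftrightarrow\forall l_i\,(\mathrm{lt}_i\to l_i\in l)\big).
\end{aligned}
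$$

A vertex has value zero if it has no neighbour on the preceding level. For each $i<n$, require a left vertex of level $i$ and value zero, together with $\forall l_i\exists r_i\,\mathrm{succ}_i$ and $\forall r_i\exists l_i\,\mathrm{eq}_i$. By induction, these requirements say exactly that the levels below $n$ are full.

The cells are the vertices of level $n$. Take two further colours on level $n-1$, and compute each coordinate of a cell from its neighbours of one of these colours. The comparisons are the formulas above, with that colour added to the edge atoms of the last step. All positions can be realized by giving level $n-1$ one vertex for each value and colour.

We obtain a $2$-graph sentence of at most exponential size, which has a finite model exactly when the square can be tiled. Lemma 8 gives the second claim. ∎

### 5.2 Forks

Fix a fork $x,y,z$ and distinguish these three variables. The *trace* of a pattern $P$ is $d(P)\cap\{x,y,z\}$. A list of patterns is *free* if, for any finite relations on their traces, there is a padded instance on which the patterns return these relations. For example, distinct operands with nonempty traces form a free list.

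**Lemma 11.** There is a free list $R,S,T$ with traces $xy$, $yz$ and $xz$.

*Proof.* If operands with these three traces exist, take them. Otherwise, let $r,s,t$ be the relations to be returned and let $\star$ be a new value. There are two cases.

*Case (i): exactly two traces of size two occur among the operands.* Rename the three pairwise incomparable variables so that these traces are $xy$ and $yz$, with operands $R_0$ and $S_0$. Since $x\not\le y$ and $z\not\le y$, there are operands $A$ and $B$ with traces $x$ and $z$. Put $M=S_0\ltimes(R_0\setminus A)$ and
$$R=R_0\setminus M,\qquad S=S_0\setminus M,\qquad T=(A\bowtie B)\ltimes(R_0\bowtie M).$$
Let $A$ and $B$ hold all values occurring in $r,s,t$. Start with $R_0=r$ and $S_0=s$. For each $(a,c)\in t$ take a new value $e$, add $(a,e)$ and $(\star,e)$ to $R_0$, and add $(e,c)$ to $S_0$. Then $M$ returns the added pairs $(e,c)$, and $R,S,T$ return $r,s,t$.

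*Case (ii): at most one trace of size two occurs.* Since $y$ occurs with $x$ and with $z$, some operand $K$ has trace $xyz$. Each singleton $\{v\}$ is also a trace. To see this, let $v'$ be the partner of $v$ in the trace of size two if it has one, and any other distinguished variable otherwise. An operand containing $v$ but not $v'$ then has trace $\{v\}$. Let $A,B,C$ have traces $x,y,z$, and put
$$R=(A\bowtie B)\ltimes(K\setminus C),\quad S=(B\bowtie C)\ltimes(K\setminus A),\quad T=(A\bowtie C)\ltimes(K\setminus B).$$
Let $A,B,C$ hold all values occurring in $r,s,t$. Let $K$ hold the pairs of $r,s,t$, each completed with $\star$ in the missing coordinate. Then $R,S,T$ return $r,s,t$. ∎

**Lemma 12.** For every $k$ there is a free list containing $k$ patterns of each of the domains $d(R)$, $d(S)$ and $d(T)$.

*Proof.* By symmetry and iteration, it suffices to replace $R,S,T$ in any free list by four patterns $R',Q,S',T'$ built from them, with domains $d(R),d(R),d(S),d(T)$, so that the list stays free. For $P\in\{R,S,T\}$ let $P^\circ=P\setminus(R\bowtie S\bowtie T)$. Put

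$$
\begin{aligned}
R'&=R\ltimes((S\ltimes T^\circ)\bowtie T), &\qquad Q&=R\ltimes(S\bowtie(T\ltimes S^\circ)),\\
S'&=S\ltimes(R\bowtie(T\ltimes R^\circ)), & T'&=T\ltimes((R\ltimes S^\circ)\bowtie S).
\end{aligned}
$$

Given target relations $r,q,s,t$, we choose the values of $R,S,T$ as the edge sets of a tripartite graph. Start with $r\cup q$, $s$ and $t$. For each pair of each of the four relations, add a new *apex* in the third part, adjacent to both ends. Attach a new leaf to each apex. Use a $T$-edge for the apexes of $r$, an $R$-edge for those of $s$, and an $S$-edge for those of $q$ and $t$.

The edges lying in no triangle are exactly the leaf edges, so these are what $R^\circ,S^\circ,T^\circ$ return. Thus $R'$ returns the $R$-edges of those triangles whose $z$-vertex lies on a leaf $T$-edge. These vertices are the apexes of $r$, each of which lies in just one triangle. So $R'$ returns $r$.

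Likewise, $Q$ selects triangles whose $z$-vertex lies on a leaf $S$-edge, $S'$ those whose $x$-vertex lies on a leaf $R$-edge, and $T'$ those whose $y$-vertex lies on a leaf $S$-edge. Leaves lie in no triangle, so these vertices are the apexes of $q$, $s$ and $t$, respectively. ∎

**Lemma 13.** If $\Sigma$ has a fork, equivalence over $\Sigma$ is undecidable.

*Proof.* It is undecidable whether a finite set of Wang tiles can tile some finite torus [9]. Given the tiles, use Lemma 12 to obtain a free list of patterns
$$K_t(x,y);\qquad E(x,z),\ N(x,z),\ H'_c(x,z);\qquad E'(y,z),\ N'(y,z),\ H_c(y,z),$$
where $t$ ranges over tiles and $c$ over edge colours. Patterns with the same trace have the same domain. Consider the rules

$$
\begin{array}{ll}
(\mathrm r0)& E'(y,z)\to\exists x\,\bigvee_tK_t(x,y),\\
(\mathrm r1)& K_t(x,y)\to\exists z\,E(x,z),\\
(\mathrm r2)& K_t(x,y)\wedge E(x,z)\to H_{\mathrm{right}(t)}(y,z),\\
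(\mathrm r3)& H_c(y,z)\to\exists x\,N(x,z),\\
(\mathrm r4)& H_c(y,z)\wedge N(x,z)\to\bigvee_tK_t(x,y),\\
(\mathrm r5)& H_c(y,z)\wedge N(x,z)\wedge K_t(x,y)\to\text{false}\qquad(c\ne\mathrm{left}(t)).
\end{array}
$$

Add the vertical versions of (r1)–(r5). They exchange the roles of $x$ and $y$, and use $E',N',H'$, top and bottom in place of $E,N,H$, right and left.

The *violation pattern* of a rule is the join of its premises, from which each pattern in its conclusion is subtracted with DIFF. Let $P$ be obtained from $E'$ by subtracting all patterns
$$P_1\ltimes(P_2\ltimes\cdots(P_j\ltimes Z)\cdots),\qquad 0\le j\le4,$$
where the $P_i$ belong to the list and $Z$ is a violation pattern. We show that $P$ is satisfiable exactly when some torus can be tiled.

Suppose that a torus can be tiled. By repeating the tiling, we may take the torus to be $\mathbb Z_n^2$. Let $K_t$ return the positions of tile $t$. Let $E,E'$ return all pairs $(a,a)$, and let $N,N'$ return all pairs $(a+1,a)$. Let $H_c(b,a)$ hold when the tile at $(a,b)$ has right colour $c$, and let $H'_c(a,b)$ hold when it has top colour $c$. Freeness provides such an instance. No rule is violated, so $P$ has a solution.

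Conversely, let $\mu_0$ be a solution of $P$ on any instance, padded or not. We consider only solutions that agree with $\mu_0$ on the variables common to $d(R),d(S),d(T)$. The variables lying in exactly two of these domains form three blocks, containing $x$, $y$ and $z$ respectively. We read $x,y,z$ in the rules as these blocks. Two solutions with different domains among the three are compatible exactly when they agree on their common block.

The *distance* of a solution of a listed pattern is the least number of steps needed to reach it from $\mu_0$, where each step passes to a compatible solution of a listed pattern. A rule holds for any matching solutions of its premises, provided one of them has distance at most $4$. Otherwise their union would be a solution of the violation pattern compatible with that premise, and $\mu_0$ would have been subtracted.

Call $(a,b)$ *covered* if some $K_t$ has a solution there. Let $b_0$ be the $y$-value of $\mu_0$, and put $X=\{a:(a,b_0)\text{ is covered}\}$. By (r0), $X$ is nonempty.

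Let $a\in X$. A tile solution at $(a,b_0)$ has distance at most $1$. By (r1) there is a solution of $E$ at some $(a,z_a)$, of distance at most $2$. Hence *every* tile solution with $x$-value $a$ has distance at most $3$. Whenever $K_t(a,b)$ holds, (r2) gives a solution of $H_{\mathrm{right}(t)}$ at $(b,z_a)$, of distance at most $4$. Applying (r3) with $b=b_0$, choose $f(a)$ such that $N(f(a),z_a)$ holds.

By (r4) and (r5), whenever $K_t(a,b)$ holds, the pair $(f(a),b)$ is covered and every tile there fits to the right of $t$. In particular, $f(a)\in X$.

The vertical rules apply in the same way, starting from tile solutions of distance at most $3$. They define $g(b)$ for each $b$ that is covered together with some member of $X$. Whenever $a\in X$ and $K_t(a,b)$ holds, the pair $(a,g(b))$ is covered and every tile there fits above $t$.

Choose $a_0\in X$ and one tile on each covered pair. The pairs $(f^i(a_0),g^j(b_0))$ then carry a tiling of the quadrant. Since the instance is finite, both sequences are eventually periodic, and their cycles give a tiled torus. ∎

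### 5.3 The classification

A pattern has only finitely many possible sets of solutions on a given instance. So a test family implies that there are finitely many patterns up to set equivalence. With this observation, Lemmas 4, 6, 9, 10 and 13 give our main result.

**Theorem 1.** Let $\Sigma$ be a schema, and consider the patterns built from its operands with AND, UNION, OPT, DIFF, MINUS and NOT-EXISTS, under set or bag semantics.

1. If $\Sigma$ is hierarchical, there is a test family, there are finitely many patterns up to set equivalence, and equivalence is decidable in polynomial time.
2. If $\Sigma$ is not hierarchical, there is no test family, there are infinitely many patterns up to set equivalence, and equivalence is coNEXPTIME-hard.
3. Equivalence is decidable if and only if $\Sigma$ has no fork.

Adding Lemmas 2 and 7 and the second part of Lemma 10, we obtain the table of Section 1.

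**Theorem 2.** Over a fixed triple schema, equivalence of these patterns under set or bag semantics is

1. decidable in polynomial time if there is no crossing pair;
2. coNEXPTIME-complete if there is exactly one;
3. decidable but not elementary if there are at least two and they are pairwise disjoint;
4. undecidable otherwise.

In both theorems, the negative statements already hold for AND with DIFF, and for AND with MINUS. For instance, satisfiability is undecidable for the patterns built with AND and MINUS from $(?x,p,?y)$, $(?y,q,?z)$ and $(?x,r,?z)$. Three operands are necessary, since any two form a hierarchical schema.

## 6 Negation by substitution

The patterns $\beta_i^*$ bind the same variables anew at each level of nesting. NOT-EXISTS cannot do this, because a substituted variable keeps its value throughout the inner pattern. Call a pattern *substitutive* if it uses only AND, UNION and NOT-EXISTS, and recall the formulas $\varepsilon_Q^C$ from (1).

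**Lemma 14.** For every schema, the formulas $\varepsilon_Q^C$ with $Q$ substitutive fall into finitely many classes of logical equivalence.

*Proof.* We use downward induction on the upset $C$. Let $\mathcal B$ consist of the Boolean combinations of atoms and of formulas $\varepsilon_{Q'}^{C'}$ with $C'\supsetneq C$ and $Q'$ substitutive. By the induction hypothesis, $\mathcal B$ is finite up to equivalence. It suffices to show that each $\varepsilon_Q^C$ is equivalent to a Boolean combination of formulas $\exists(W\setminus C)\,\theta$ with $\theta\in\mathcal B$.

We prove this by induction on $Q$. By (1), $\varphi_Q^{C,W}$ is a Boolean combination of members of $\mathcal B$ and of formulas $\varepsilon_{Q'}^C$, where $Q'$ is a proper subpattern of $Q$. The latter formulas have their free variables in $C$. A case distinction on their truth values therefore moves them outside $\exists(W\setminus C)$, and the induction hypothesis applies to them. ∎

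**Theorem 3.** Every schema has a test family for its substitutive patterns, under set or bag semantics. No algorithm computes such a family from the schema.

*Proof.* Let every $D_x$ be the set of all RDF terms. By (1), the cardinalities of substitutive patterns are determined by the truth values of the atoms and of the formulas in Lemma 14. Only finitely many combinations of these values occur. Choosing a pair $(I,\alpha)$ for each gives a test family.

For the second claim, take a set of tiles and make each pattern listed in Lemma 13 an operand on its two variables. Add an operand $O$ on a new variable. The violation patterns now subtract only operands, so their answers do not change when DIFF is replaced by NOT-EXISTS. Start from $O$ NOT-EXISTS ($O$ NOT-EXISTS $E'$), and subtract each violation pattern with NOT-EXISTS.

The resulting substitutive pattern has a solution exactly when $O$ and $E'$ are nonempty and all rules hold. By the proof of Lemma 13, it is satisfiable exactly when some torus can be tiled. A test family would let us decide this by comparing the pattern with $O$ NOT-EXISTS $O$. ∎

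In particular, over any schema that is not hierarchical, all but finitely many of the patterns $\beta_i^*$ have no substitutive equivalent over the same operands.

## 7 Conclusions

We determined when case analysis can establish all laws of SPARQL negation over fixed operands. For DIFF and MINUS this is possible precisely for hierarchical schemas. One crossing pair rules out every finite list of cases, and one fork rules out every algorithm. For NOT-EXISTS with AND and UNION, a finite list always exists but cannot be found uniformly.

The lower bounds remain valid in any larger language, whereas the upper bounds do not cover filters or projection. For operands with more than two variables, we also leave open exactly which fork-free schemas have elementary complexity.

## References

1. Angles, R., Gutierrez, C.: Negation in SPARQL. arXiv:1603.06053 (2016)
2. Angles, R., Gutierrez, C., Hernández, D.: Multiset semantics in SPARQL, Relational Algebra and Datalog. arXiv:2605.00417 (2026)
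3. Börger, E., Grädel, E., Gurevich, Y.: The Classical Decision Problem. Springer (1997)
4. Dalvi, N., Suciu, D.: The dichotomy of conjunctive queries on probabilistic structures. In: PODS (2007)
5. Frick, M., Grohe, M.: The complexity of first-order and monadic second-order logic revisited. Annals of Pure and Applied Logic 130 (2004)
6. Fürer, M.: The computational complexity of the unconstrained limited domino problem (with implications for logical decision problems). In: Logic and Machines, LNCS 171 (1984)
7. Göller, S., Jung, J.C., Lohrey, M.: The complexity of decomposing modal and first-order theories. ACM Transactions on Computational Logic 16 (2015)
8. Grädel, E., Kolaitis, P.G., Vardi, M.Y.: On the decision problem for two-variable first-order logic. Bulletin of Symbolic Logic 3 (1997)
9. Gurevich, Y., Koryakov, I.O.: Remarks on Berger's paper on the domino problem. Siberian Mathematical Journal 13 (1972)
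10. Henkin, L., Monk, J.D., Tarski, A.: Cylindric Algebras, Part I. North-Holland (1971)
11. Imieliński, T., Lipski, W.: The relational model of data and cylindric algebras. Journal of Computer and System Sciences 28 (1984)
12. Kontchakov, R., Kostylev, E.V.: On expressibility of non-monotone operators in SPARQL. In: KR (2016)
13. Maddux, R.: The equational theory of CA₃ is undecidable. Journal of Symbolic Logic 45 (1980)
14. Pérez, J., Arenas, M., Gutierrez, C.: Semantics and complexity of SPARQL. ACM Transactions on Database Systems 34 (2009)
15. Schmidt, M., Meier, M., Lausen, G.: Foundations of SPARQL query optimization. In: ICDT (2010)
16. Sturm, T., Voigt, M., Weidenbach, C.: Deciding first-order satisfiability when universal and existential variables are separated. In: LICS (2016)
17. Tan, T., Van den Bussche, J., Zhang, X.: Undecidability of satisfiability in the algebra of finite binary relations with union, composition, and difference. arXiv:1406.0349 (2014)
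18. Zhang, X., Van den Bussche, J., Picalausa, F.: On the satisfiability problem for SPARQL patterns. Journal of Artificial Intelligence Research 56 (2016)
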